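# Near-Best Gridge Approximation in Gaussian Weighted $L^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy ridge (gridge) approximation in the Gaussian weighted space $L^2(\mathbf R^d)$ is compared with the best approximation by $N$ ridge functions with free directions and profiles. The usual pure and orthogonal algorithms can be exponentially less efficient, already for $d=2$. We construct a greedy algorithm which adds on each step a bundle of ridge functions with coalescing directions and never refits. For $d=2$, any fixed $s>0$ and every $f$, it comes within $O(N^{-s})\|f\|$ of the best $N$-term error using $O(N\log^3N)$ ridge functions. For $d\ge3$ it does so with $O(N^{d-1}\log^{d+1}N)$ ridge functions. If $f$ is in the weighted $L^p$ for some $p>2$ and its polynomial approximation errors decay like a power, then $O(N\log^{d+1}N)$ ridge functions give an excess error $O(N^{-s})$ in every dimension. We also prove a sharp, dimension-free inequality for the projection onto a sum of ridge spaces.

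## Introduction

This paper shows that a greedy choice of plane waves can compete with the best possible choice for an individual function. The main estimate, Theorem 1, bounds the error of a new greedy algorithm in the Gaussian metric by the best $N$-term error $\sigma_N(f)$, with constant one, plus a small remainder. In the plane it costs a logarithmic power in the number of terms and requires nothing of $f$. In higher dimensions the same holds under mild integrability and smoothness assumptions, and without them the cost is polynomial in $N$.

The pure gridge algorithm is the projection pursuit regression of Statistics. Maiorov, Oskolkov and Temlyakov [10] estimated its error on the ball through the polynomial approximation errors $E_N(f)$. Our starting point is the paper of Kozarev [8] on the Gaussian weight. He proved for $d=2$ that $E_N(f)=O(N^{-r})$ gives the error $O(\log^{-r}N)$. The same functions are approximated with error $O(N^{-r})$ using equispaced directions; see Donoho and Johnstone [5]. This gap raises the question whether any greedy method is efficient for the Gaussian weight.

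The general theory does not answer it. Its estimates involve the sum of the norms of the terms of an approximant [2], [4], [7], and good ridge approximants may consist of huge terms which almost cancel. Comparisons with $\sigma_N(f)$, called Lebesgue-type inequalities, are known under conditions such as restricted isometry [13], which ridge functions with nearby directions violate. We know of no published inequality of this type for the full ridge dictionary.

Several ingredients are borrowed. Oskolkov [11] showed that coalescing directions are useful for harmonic functions on the disc. Eldan and Shamir [6] obtained lower bounds by confining the Fourier transform of a ridge sum to tubes. We work instead with the Bargmann transform [1]. There our localization is related to the forbidden regions of partial Bergman kernels [12], and it uses Cartan's exceptional sets and canonical products [9]. The covering argument is the classical one for greedy set cover [3], and the recursion in the proof of Theorem 3 follows [2], [4].

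## Preliminaries

Let $d\ge2$. The letters $C,c$ denote positive constants depending only on $d$. Functions are complex-valued, and
$$\|f\|_p=\Big(\int_{\mathbf R^d}|f(x)|^pe^{-\pi|x|^2}dx\Big)^{1/p},\qquad \|f\|=\|f\|_2 .$$
On $\mathbf C^d$ the product $\zeta\cdot w$ is bilinear, and $\langle\zeta,w\rangle=\zeta\cdot\bar w$.

For a real unit vector $\theta$, let $D_\theta$ be the space of ridge functions $w(x\cdot\theta)$ of finite norm. Put
$$\sigma_N(f)=\inf_{\theta_1,\dots,\theta_N}\operatorname{dist}(f,\,D_{\theta_1}+\dots+D_{\theta_N}).$$
Let $E_M(f)$ be the distance from $f$ to the polynomials of degree at most $M$.

Both classical gridge algorithms choose on each step a direction $\theta$ for which the projection of the current residual onto $D_\theta$ has the largest norm. The *pure* algorithm subtracts this projection. The *orthogonal* algorithm takes as its new residual the component of $f$ orthogonal to all the spaces $D_\theta$ chosen so far.

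Let $H_k$ be the orthonormal Hermite polynomials for the weight $e^{-\pi t^2}$, with positive leading coefficients. A *bundle* $b$ consists of a real orthonormal basis $\theta,e_1,\dots,e_{d-1}$ and positive integers $m_1,\dots,m_{d-1}$, called its multiplicities. Its *size* is $|b|=m_1\cdots m_{d-1}$. The products
$$H_a(x\cdot\theta)\prod_{i=1}^{d-1}H_{k_i}(x\cdot e_i)\tag{1}$$
form an orthonormal basis of the weighted $L^2$. Let $D_b$ be the closed span of those with $a$ arbitrary and $k_i<m_i$ for all $i$, and let $\Pi_b$ be the orthogonal projection onto $D_b$. If $|b|=1$, then $D_b=D_\theta$. In general the elements of $D_b$ are limits of sums of $|b|$ ridge functions (Lemma 1).

We also write $P_{\theta,k}$ for the projection onto the closed span of the products (1) with $\sum k_i=k$. It depends only on $\theta$ and $k$, and $P_{\theta,0}$ is the projection onto $D_\theta$.

## Fourier–Hermite Analysis in $L^2(\mathbf R^d,e^{-\pi|x|^2})$

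Let $\mathcal L=L^2(\mathbf C^d,\pi^{-d}e^{-|\zeta|^2}d\zeta)$, and let $\mathcal F$ be its subspace of entire functions. For a Borel set $S$ write $\|F\|_S=\|\mathbf 1_SF\|$. We use the following classical facts [1] about the transform
$$Bf(\zeta)=\int_{\mathbf R^d}f(x)\,e^{\sqrt{2\pi}\,x\cdot\zeta-\zeta\cdot\zeta/2}\,e^{-\pi|x|^2}dx .$$
It is an isometry onto $\mathcal F$, so its adjoint $B^*$, defined on $\mathcal L$, satisfies $B^*B=I$. It maps (1) to the monomial
$$\frac{(\zeta\cdot\theta)^a}{\sqrt{a!}}\prod_i\frac{(\zeta\cdot e_i)^{k_i}}{\sqrt{k_i!}} .\tag{2}$$
In particular, an element of $\mathcal F$ which vanishes on the line $\mathbf C\theta$ is orthogonal to $BD_\theta$. The functions $\kappa_\zeta(w)=e^{\langle w,\zeta\rangle-|\zeta|^2/2}$ satisfy
$$\langle F,\kappa_\zeta\rangle=F(\zeta)e^{-|\zeta|^2/2}\quad(F\in\mathcal F),\qquad |\kappa_\zeta(w)|e^{-|w|^2/2}=e^{-|w-\zeta|^2/2}.\tag{3}$$

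To a bundle $b$ we attach the *tube*
$$T_b=\{\zeta\in\mathbf C^d:\ |\zeta\cdot e_i|^2\le m_i/8,\ \ i=1,\dots,d-1\}.$$
The next lemma collects some elementary facts. Its proof is in the Appendix.

**Lemma 1.** *Let $K\ge1$ be an integer.*

*(i) Every $g\in D_b$ is the limit, as $h\to0$, of sums of $|b|$ ridge functions whose directions are parallel to the vectors $\theta+h\sum k_ie_i$, $0\le k_i<m_i$.*

*(ii) If all $m_i\ge K$ and $F\in\mathcal L$ vanishes outside $T_b$, then $\|(I-\Pi_b)B^*F\|\le e^{-K/2}\|F\|$.*

*(iii) For $M=\lfloor e^K\rfloor$ and $2<p<\infty$,*
$$\|Bf\|_{\{|\zeta|>e^K\}}\le E_M(f)+Ce^{-K/2}\|f\|,\qquad \|Bf\|_{\{|\operatorname{Re}\zeta|>\sqrt K\}}\le Ce^{-c(1-2/p)K}\|f\|_p .$$

By (2), $\|P_{\theta,0}f\|^2=\pi^{-1}\int_{\mathbf C}|Bf(z\theta)|^2e^{-|z|^2}dz$. Thus the classical algorithms measure the energy of the residual on a complex line. We measure it in tubes of all widths, and divide by the number of ridge functions required.

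**The algorithm.** Fix positive integers $n$ and $K$ with $K^{d-1}\le n$. Call a bundle *admissible* if $|b|\le n$ and all its multiplicities are at least $K$. Starting from $F_0=Bf$, put
$$b_j\in\arg\max_{b\text{ admissible}}\frac{\|F_{j-1}\|^2_{T_b}}{|b|},\qquad g_j=\Pi_{b_j}B^*\big(\mathbf 1_{T_{b_j}}F_{j-1}\big),\qquad F_j=\big(1-\mathbf 1_{T_{b_j}}\big)F_{j-1}.$$
The maximum exists because the quotient depends continuously on the basis. Ties are broken arbitrarily. Stop at the first $J$ with $|b_1|+\dots+|b_J|\ge n$, and set
$$G_{n,K}(f)=g_1+\dots+g_J .$$

No term is ever revised, and $\sum\|g_j\|^2\le\|f\|^2$. By Lemma 1(i), $G_{n,K}(f)$ can be replaced, with arbitrarily small error, by a sum of fewer than $2n$ ridge functions with explicit directions.

**Theorem 1.** *There is $C_0=C_0(d)$ with the following property. Let $N\ge1$, $K\ge\max(1,2\log n)$, $M=\lfloor e^K\rfloor$ and $f\in L^2(\mathbf R^d,e^{-\pi|x|^2})$.*

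*(a) If $n\ge C_0N^{d-1}K^{d+1}$, then*
$$\|f-G_{n,K}(f)\|\le\sigma_N(f)+Ce^{-cK}\|f\| .$$

*(b) If $n\ge C_0N^2K^{d+1}$, then*
$$\|f-G_{n,K}(f)\|\le\sigma_N(f)+Ce^{-cK}\|f\|+E_M(f).$$

*(c) If $n\ge C_0NK^{d+1}$ and $2<p<\infty$, then*
$$\|f-G_{n,K}(f)\|\le\sigma_N(f)+Ce^{-c(1-2/p)K}\|f\|_p+E_M(f).$$

Taking $K$ to be a large multiple of $\log N$ gives the statements in the abstract. The theorem also shows that the algorithm has no saturation order.

**Corollary.** *Suppose that $d=2$, or that $\|f\|_p<\infty$ and $E_M(f)=O(M^{-r})$ for some $p>2$, $r>0$. If $\sigma_N(f)=O(N^{-\alpha})$ with $\alpha>0$, and $K=\lceil A\log n\rceil$ with a sufficiently large constant $A$, then*
$$\|f-G_{n,K}(f)\|=O\big((n^{-1}\log^{d+1}n)^\alpha\big).$$
*The choice $K=\lceil\log^2n\rceil$, which uses no information about $f$, gives the same bound with $2d+2$ in place of $d+1$.*

Indeed, apply (a) or (c) with $N=\lfloor n/(C_0K^{d+1})\rfloor$. Under the hypothesis of [8] we have $d=2$ and $\sigma_{N+1}(f)\le E_N(f)=O(N^{-r})$. So the error is $O(n^{-r}\log^{3r}n)$, in place of $O(\log^{-r}n)$.

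The next inequality explains why bundles are the right objects. The projection onto a sum of ridge spaces cannot be controlled, uniformly in the directions, by the projections onto the summands. It can be controlled once the higher transversal degrees are included.

**Theorem 2.** *Let $P_V$ be the orthogonal projection onto the closure $V$ of $D_{\theta_1}+\dots+D_{\theta_N}$. In every dimension, for all directions and all $f$,*
$$\|P_Vf\|^2\le\sum_{j=1}^N\sum_{k=0}^\infty\frac{\|P_{\theta_j,k}f\|^2}{k+1}.\tag{4}$$
*None of the coefficients $1/(k+1)$ can be decreased.*

This leads to a second algorithm, which works with the ordinary residual. Its remainder is larger than in Theorem 1, but the constants do not depend on $d$.

**Theorem 3.** *Fix $n\ge2$ and put $f_0=f$. On step $j$ choose $\theta_j$ and $1\le m_j\le n$ maximizing*
$$\frac1m\sum_{k<m}\|P_{\theta,k}f_{j-1}\|^2 .$$
*Let $f_j$ be the component of $f$ orthogonal to the ranges of all $P_{\theta_i,k}$ with $i\le j$, $k<m_i$. Stop at the first $J$ with $m_1+\dots+m_J\ge n$. Then $f-f_J$ is a limit of sums of fewer than $(2n)^{d-1}$ ridge functions, and for every $N\ge1$*
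$$\|f_J\|\le\sigma_N(f)+\sqrt{\frac{2N\log(n+1)}{n}}\;\|f\| .$$

Allowing only $m=1$ here gives the orthogonal gridge algorithm, for which no such estimate holds.

**Theorem 4.** *Let $d=2$ and $N\ge32$. There is a polynomial $f\ne0$ with $\sigma_N(f)\le6e^{-N/32}\|f\|$ for which both the pure and the orthogonal gridge algorithm have error at least $\|f\|/2$ after any number $j\le e^{N/16}$ of steps.*

**Remark.** The proof of Theorem 1 has two parts. First we show that the transform of a sum of $N$ ridge functions is concentrated on a set determined by the directions alone, however large the individual terms are. Then we cover this set economically by tubes. The algorithm does not know the best directions, but greedy covering is almost as good as any covering.

The theorems count ridge functions, not arithmetic operations. For $d\ge3$ we do not know whether some greedy method achieves a logarithmic overhead for every $f$ in $L^2$.

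**Proof**

Fix $K$ and directions $\theta_1,\dots,\theta_N$, and let $V$ be the closure of $\sum D_{\theta_j}$. Call a point $\zeta\in\mathbf C^d$ *free* if there is an entire function $Q$ which vanishes on all the lines $\mathbf C\theta_j$ and satisfies
$$Q(\zeta)=1,\qquad |Q(w)|\le2e^{|w-\zeta|^2/K}\quad(w\in\mathbf C^d).$$

**Lemma 2.** *If all points of a Borel set $\Omega$ are free, then $\|Bg\|_\Omega\le Ce^{-K/400}\|g\|$ for all $g\in V$.*

*Proof.* Let $\zeta\in\Omega$ and write $t=|w-\zeta|$. For $t\le\sqrt K$ we have $|1-Q|\le1+2e<7$, so the Schwarz lemma gives $|1-Q|\le7t/\sqrt K$. For larger $t$ we have $|1-Q|\le3e^{t^2/K}$. Hence everywhere
$$|1-Q(w)|\le\frac{7t}{\sqrt K}\,e^{t^2/K}.$$
Put $l=\lfloor K/200\rfloor$. Since $t^l\le(4l/e)^{l/2}e^{t^2/8}$ and $l/K\le1/8$,
$$|1-Q(w)|^l\le\Big(\frac{196\,l}{eK}\Big)^{l/2}e^{t^2/4}\le e^{-l/2}e^{t^2/4}.$$
The final bound is trivially true for $l=0$ as well.

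By (3), the function $\big(1-(1-Q)^l\big)\kappa_\zeta$ belongs to $\mathcal F$. It vanishes on all the lines $\mathbf C\theta_j$, so it is orthogonal to $Bg$. With $\phi(w)=|Bg(w)|e^{-|w|^2/2}$ we obtain
$$\phi(\zeta)=\big|\langle Bg,(1-Q)^l\kappa_\zeta\rangle\big|\le e^{-l/2}\pi^{-d}\int_{\mathbf C^d}\phi(w)e^{-|w-\zeta|^2/4}dw .$$
Young's convolution inequality now gives $\|Bg\|_\Omega\le4^de^{-l/2}\|g\|$. ∎

We say that a set $S$ has a *cover of price $W$* if there are finitely many bundles $\beta_i$, with all multiplicities at least $K$, and numbers $\lambda_i\ge0$ such that
$$\mathbf 1_S\le\sum_i\lambda_i\mathbf 1_{T_{\beta_i}},\qquad\sum_i\lambda_i|\beta_i|\le W,\qquad\max_i|\beta_i|\le W .$$

**Lemma 3.** *There is a Borel set $S_a$, outside which every point is free, such that:*

*(a) $S_a$ has a cover of price $C(NK)^{d-1}\log(2N)$;*

*(b) $S_b=S_a\cap\{|\zeta|\le e^K\}$ has a cover of price $CN^2K^d$;*

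*(c) $S_c=S_b\cap\{|\operatorname{Re}\zeta|\le\sqrt K\}$ has a cover of price $CNK^d$.*

*Proof.* We construct two sets $S'$ and $S''$, each with a free complement, and take $S_a=S'\cap S''$.

*The set $S'$.* Let $\delta_j=\operatorname{dist}(\zeta,\mathbf C\theta_j)$, and let $\delta_{(1)}\le\dots\le\delta_{(N)}$ be these numbers in increasing order. Put
$$S'=\{\zeta:\ \delta_{(k)}^2\le4Kk\ \text{ for some }k\}.$$
Let $\zeta\notin S'$. Write the component of $\zeta$ orthogonal to $\mathbf C\theta_j$ as $\delta_ju_j$ with $|u_j|=1$, and set
$$Q(w)=\prod_{j=1}^N\Big(1+\frac{\langle w-\zeta,u_j\rangle^3}{\delta_j^3}\Big).$$
The $j$-th factor vanishes on $\mathbf C\theta_j$, and $Q(\zeta)=1$. With $t=|w-\zeta|$,
$$\log|Q(w)|\le\sum_{k\ge1}\log\Big(1+\frac{t^3}{(4Kk)^{3/2}}\Big)\le\frac{t^2}{4K}\int_0^\infty\log(1+y^{-3/2})\,dy=\frac{2\pi}{\sqrt3}\cdot\frac{t^2}{4K}\le\frac{t^2}K .$$
So $\zeta$ is free.

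For $1\le2^i\le N$, let $\beta_{ij}$ be a bundle with direction $\theta_j$ and all multiplicities equal to $64K2^i$. If $\delta_{(k)}^2\le4Kk$ and $2^i\le k<2^{i+1}$, then $\zeta$ lies in $T_{\beta_{ij}}$ for at least $2^i$ values of $j$. Therefore
$$\mathbf 1_{S'}\le\sum_{i,j}2^{-i}\mathbf 1_{T_{\beta_{ij}}},\qquad\sum_{i,j}2^{-i}|\beta_{ij}|\le(64KN)^{d-1}\log_2(2N).$$
Each $|\beta_{ij}|$ is at most $(64KN)^{d-1}$. This gives (a).

*The set $S''$.* For $i\ge0$ consider the shell $A_i=\{2^i\sqrt K<|\zeta|\le2^{i+1}\sqrt K\}$. Put $\nu=4^i$, and let $R$ be the orthogonal projection of $(\mathbf C^d)^{\otimes\nu}$ onto the span of the $N$ tensors $\theta_j^{\otimes\nu}$. Call $\zeta\in A_i$ *heavy* if $v=\zeta/|\zeta|$ satisfies $\|Rv^{\otimes\nu}\|^2\ge1/2$. Let $S''$ consist of the ball $\{|\zeta|\le\sqrt K\}$ and the heavy points of all shells.

If $\zeta\in A_i$ is not heavy, then $Z=(I-R)v^{\otimes\nu}$ satisfies $\|Z\|^2>1/2$. Put
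$$Q(w)=\frac{\langle w^{\otimes\nu},Z\rangle}{|\zeta|^\nu\|Z\|^2}\exp\Big(-\frac{\nu\langle w-\zeta,\zeta\rangle}{|\zeta|^2}\Big).$$
This function vanishes on the lines $\mathbf C\theta_j$ and equals $1$ at $\zeta$. The inequality $y^\nu\le e^{\nu(y^2-1)/2}$, with $y=|w|/|\zeta|$, gives
$$|Q(w)|\le\sqrt2\,\exp\Big(\frac{\nu|w-\zeta|^2}{2|\zeta|^2}\Big).$$
Since $\nu/|\zeta|^2<1/K$, the point $\zeta$ is free.

*Counting heavy points.* The quantity $\rho(v,v')=(1-|\langle v,v'\rangle|^2)^{1/2}$, for unit vectors $v,v'$, is a metric on the space of complex lines. In this metric a ball of radius $t\le1$ has normalized volume $t^{2d-2}$.

Let $\zeta_1,\dots,\zeta_L\in A_i$ be heavy points whose lines are $\nu^{-1/2}$-separated, and put $v_l=\zeta_l/|\zeta_l|$. By comparison of volumes, at most $(2k+3)^{2d-2}$ of these lines lie within $(k+1)\nu^{-1/2}$ of any one of them. Also $|\langle v_l,v_{l'}\rangle|^\nu\le e^{-\nu\rho(v_l,v_{l'})^2/2}$. So the Gram matrix of the tensors $v_l^{\otimes\nu}$ has absolute row sums, and hence norm, at most $C$. Applying the resulting Bessel inequality to an orthonormal basis of the range of $R$, we get
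$$L/2\le\sum_l\|Rv_l^{\otimes\nu}\|^2\le CN .$$

Now let $S$ be $S_b$ or $S_c$, and take a maximal separated family $\zeta_1,\dots,\zeta_L$ in $S\cap A_i$. Projecting a point $\zeta\in S\cap A_i$ onto the nearest line $\mathbf C\zeta_l$ gives
$$\zeta=z\zeta_l+\eta,\qquad |z|\le2,\quad|\eta|\le2\sqrt K .\tag{5}$$
At most $3K$ shells meet $S$, so there are at most $CNK$ centers $\zeta_l$ altogether. The central ball lies in one tube with multiplicities $8K$. It remains to cover the points (5) by one tube for each center.

*Proof of (c).* Here $\operatorname{Im}\zeta_l\ne0$, and $\zeta_l$ is within $\sqrt K$ of $\mathbf C\theta$, where $\theta=\operatorname{Im}\zeta_l/|\operatorname{Im}\zeta_l|$. So the points (5) are within $4\sqrt K$ of $\mathbf C\theta$. They lie in a tube with all multiplicities $128K$, of size $CK^{d-1}$.

*Proof of (b).* Since $\zeta_l\in S'$, it is within $2\sqrt{KN}$ of some line $\mathbf C\theta_j$. Take a real plane containing $\operatorname{Re}\zeta_l$ and $\operatorname{Im}\zeta_l$. Choose an orthonormal basis $\theta,e_1$ of this plane with $e_1\perp\theta_j$, and complete it to an orthonormal basis of $\mathbf R^d$. Then $|\zeta_l\cdot e_1|\le2\sqrt{KN}$, and $\zeta_l\cdot e_k=0$ for $k\ge2$. The points (5) therefore lie in the tube with $m_1=288KN$ and the other multiplicities equal to $32K$. Its size is $CNK^{d-1}$. ∎

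**Proof of Theorem 1.** Fix any $N$ directions. Let $S$ be $S_a$, $S_b$ or $S_c$, according to the case, and let $W$ be the price of its cover in Lemma 3. Since $N\le n\le e^{K/2}$, we have $\log(2N)\le CK$. So for $C_0$ large enough $n\ge KW$ in all three cases. In particular, the bundles $\beta_i$ of the cover are admissible.

Put $\Delta_j=\|F_j\|^2-\|Bf\|^2_{\mathbf C^d\setminus S}$. These numbers do not increase with $j$. Since $|F_{j-1}|\le|Bf|$, the greedy choice gives
$$\Delta_{j-1}\le\|F_{j-1}\|_S^2\le\sum_i\lambda_i\|F_{j-1}\|^2_{T_{\beta_i}}\le\frac W{|b_j|}\|F_{j-1}\|^2_{T_{b_j}}=\frac W{|b_j|}(\Delta_{j-1}-\Delta_j).$$
Thus $\Delta_j\le e^{-|b_j|/W}\Delta_{j-1}$ as long as $\Delta_{j-1}>0$. It follows that $\Delta_J\le e^{-K}\|f\|^2$, and so
$$\|F_J\|\le\|Bf\|_{\mathbf C^d\setminus S}+e^{-K/2}\|f\| .\tag{6}$$

Since $B^*F_0=f$,
$$f-G_{n,K}(f)=B^*F_J+\sum_{j=1}^J(I-\Pi_{b_j})B^*(F_{j-1}-F_j).$$
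The functions $F_{j-1}-F_j$ are restrictions of $Bf$ to disjoint subsets of the respective tubes. Also $J\le n\le e^{K/2}$. By Lemma 1(ii) and the Cauchy–Schwarz inequality,
$$\|f-G_{n,K}(f)\|\le\|F_J\|+e^{-K/4}\|f\| .\tag{7}$$

Finally, Lemma 2 applied to $g=P_Vf$ yields
$$\|Bf\|_{\mathbf C^d\setminus S}\le\operatorname{dist}(f,V)+Ce^{-K/400}\|f\|+\|Bf\|_{S_a\setminus S}.\tag{8}$$
The last term is zero in case (a). In cases (b) and (c) it is bounded by Lemma 1(iii), independently of the directions. Combine (6)–(8), using $\|f\|\le\|f\|_p$ in case (c). The algorithm does not depend on $\theta_1,\dots,\theta_N$, so we may take the infimum over them. ∎

For the remaining theorems we use symmetric tensors. Let $\mathcal H_\nu$ be the span of the products (1) of total degree $\nu$. By (2), the formula
$$Bf(\zeta)=Z\cdot\zeta^{\otimes\nu}/\sqrt{\nu!}$$
identifies $\mathcal H_\nu$ isometrically with the symmetric tensors $Z\in(\mathbf C^d)^{\otimes\nu}$. The function $H_\nu(x\cdot\theta)$ corresponds to $\theta^{\otimes\nu}$. If $\mathsf p$ is the projection of $\mathbf C^d$ onto $\mathbf C\theta$ and $\mathsf q=I-\mathsf p$, then $P_{\theta,k}$ corresponds to the sum of those terms of $(\mathsf p+\mathsf q)^{\otimes\nu}$ which contain exactly $k$ factors $\mathsf q$.

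**Proof of Theorem 2.** All the projections in (4) preserve each $\mathcal H_\nu$. So let $f\in\mathcal H_\nu$ have tensor $Z$. Then $P_V$ acts as the projection $R$ onto the span of the tensors $\theta_j^{\otimes\nu}$. Let $\mathsf p_j,\mathsf q_j$ be the projections attached to $\theta_j$. Write $\mathsf p_j(s,t]$ for the operator which acts as $\mathsf p_j$ on the factors $s+1,\dots,t$ and as the identity on the others.

The idea is to test successive factors against $\theta_1$ until one fails, then against $\theta_2$, and so on. For $0\le j\le N$ and $0\le s\le\nu$, let $X_{j,s}$ be the sum of all operators
$$\mathsf p_1^{\otimes l_1}\otimes\mathsf q_1\otimes\dots\otimes\mathsf p_j^{\otimes l_j}\otimes\mathsf q_j\otimes I^{\otimes(\nu-s)},\qquad l_i\ge0,\quad\sum_{i\le j}(l_i+1)=s .$$
In particular $X_{0,0}=I$, and $X_{0,s}=0$ for $s>0$. For fixed $j$ the displayed operators, taken over all $s$, are mutually orthogonal projections. Indeed, at the first place where two of them differ, one has $\mathsf p_i$ and the other has $\mathsf q_i$.

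For $0\le t\le\nu$ we have
$$Y_t:=I-\sum_{s\le t}X_{N,s}=\sum_{j=1}^N\sum_{s\le t}X_{j-1,s}\,\mathsf p_j(s,t] .\tag{9}$$
This is clear for $t=0$. To pass to $t+1$, split the factor $t+1$ in the terms with index $j$ as $\mathsf p_j+\mathsf q_j$. The parts containing $\mathsf q_j$ add up to $X_{j,t+1}$, which gives (9) for $t+1$.

Every $X_{N,s}$ annihilates every $\theta_j^{\otimes\nu}$. Hence $Y_t$ is an orthogonal projection whose range contains that of $R$, and $\|RZ\|^2\le\langle Y_tZ,Z\rangle$. Summing over $t$ and putting $l=t-s$, we find
$$(\nu+1)\|RZ\|^2\le\sum_{j=1}^N\sum_{l=0}^\nu\ \sum_{s\le\nu-l}\big\langle X_{j-1,s}\,\mathsf p_j(s,s+l]Z,\,Z\big\rangle .$$
The operator $X_{j-1,s}$ acts only on the first $s$ factors, and $Z$ is symmetric. So we may replace $\mathsf p_j(s,s+l]$ by $\mathsf p_j(\nu-l,\nu]$. Next, $\sum_{s\le\nu-l}X_{j-1,s}$ is an orthogonal projection acting on the first $\nu-l$ factors. Therefore
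$$(\nu+1)\|RZ\|^2\le\sum_{j=1}^N\sum_{l=0}^\nu\|\mathsf p_j(\nu-l,\nu]Z\|^2 .$$

By symmetry, the $\binom\nu k$ terms of $(\mathsf p_j+\mathsf q_j)^{\otimes\nu}$ with $k$ factors $\mathsf q_j$ carry equal shares of $\|P_{\theta_j,k}f\|^2$. Exactly $\binom{\nu-l}k$ of them have $\mathsf p_j$ in the last $l$ places. Since
$$\binom\nu k^{-1}\sum_{l=0}^\nu\binom{\nu-l}k=\binom\nu k^{-1}\binom{\nu+1}{k+1}=\frac{\nu+1}{k+1},$$
inequality (4) follows.

For sharpness take $f=H_k(x_2)$ and $k+1$ distinct lines in the $(x_1,x_2)$-plane which tend to the $x_1$-axis. The $k$-th powers of $k+1$ pairwise independent linear forms span all binary forms of degree $k$, so $\|P_Vf\|=1$. With coefficients $c_l$ in place of $1/(l+1)$, the right side of (4) tends to $(k+1)c_k$. Hence $c_k\ge1/(k+1)$. ∎

**Proof of Theorem 3.** The ranges of $P_{\theta_j,k}$, $k<m_j$, lie in the space of a bundle of size $m_j^{d-1}$. Since $\sum m_j<2n$, Lemma 1(i) gives the first claim.

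Assume $\|f\|=1$. Let $V$ be the closed sum of any $N$ ridge spaces, and put
$$\sigma=\operatorname{dist}(f,V),\qquad z_j=\|f_j\|-\sigma,\qquad\Lambda=\log(n+1)\ge1 .$$
It suffices to prove $z_J\le\sqrt{2N\Lambda/n}$. Suppose the contrary. Then $z_j>\sqrt{2N/n}$ for all $j\le J$.

Write the maximum on step $j$ as $\gamma_j\|f_{j-1}\|^2$. Since $\frac1{k+1}=\sum_{m>k}\frac1{m(m+1)}$, Theorem 2 gives
$$\|P_Vf_{j-1}\|^2\le N\Big(\gamma_j\sum_{m=1}^n\frac1{m+1}+\frac1{n+1}\Big)\|f_{j-1}\|^2\le N\Big(\Lambda\gamma_j+\frac1n\Big)\|f_{j-1}\|^2 .$$
On the other hand,
$$\|f_{j-1}\|^2=\langle f_{j-1},f\rangle\le\sigma\|f_{j-1}\|+\|P_Vf_{j-1}\| .$$
Hence $z_{j-1}^2\le N(\Lambda\gamma_j+1/n)$, and so $\gamma_j\ge z_{j-1}^2/(2N\Lambda)$.

The definition of $f_j$ gives $\|f_j\|^2\le(1-m_j\gamma_j)\|f_{j-1}\|^2$, which implies $z_j^2\le(1-m_j\gamma_j)z_{j-1}^2$. Therefore
$$z_j^{-2}\ge z_{j-1}^{-2}(1+m_j\gamma_j)\ge z_{j-1}^{-2}+\frac{m_j}{2N\Lambda}.$$
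Summation gives $z_J^{-2}\ge n/(2N\Lambda)$, a contradiction. ∎

**Proof of Theorem 4.** We work in $\mathcal H_\nu$, with $N$ fixed and $\nu\to\infty$. For a unit vector $v\in\mathbf C^2$ and $s=1-|v\cdot\theta|^2$,
$$\|P_{\theta,k}v^{\otimes\nu}\|^2=\binom\nu ks^k(1-s)^{\nu-k}.$$
The mean of $1/(k+1)$ under this binomial law is at most $1/((\nu+1)s)$. So for $h$ in the span of $\theta_1^{\otimes\nu},\dots,\theta_j^{\otimes\nu}$, Theorem 2 gives
$$|\langle h,v^{\otimes\nu}\rangle|^2\le\frac{\|h\|^2}{\nu+1}\sum_{i\le j}\frac1{1-|v\cdot\theta_i|^2}.\tag{10}$$

Put $\varepsilon=e^{-N/16}$, $J=\lfloor1/\varepsilon\rfloor$, $a=N/(8\nu)$ and $u=(\sqrt{1-a},\,i\sqrt a)$. For large $\nu$ and every real direction $\theta$,
$$|u\cdot\theta|^\nu\le(1-a)^{\nu/2}\le\varepsilon .$$
Fix distinct directions $\varphi_1,\dots,\varphi_J$ with polar angles in $[\pi/3,\pi/2]$, and let
$$f=u^{\otimes\nu}+4\varepsilon\sum_{l=1}^J\varphi_l^{\otimes\nu}.$$
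The $J+1$ tensors here are asymptotically orthonormal. Hence $\|f\|^2\to1+16\varepsilon^2J$, and this limit lies strictly between $1$ and $4$.

With $\theta=(1,0)$ we have
$$\sum_{k\ge N}\|P_{\theta,k}u^{\otimes\nu}\|^2\le\binom\nu Na^N\le(e/8)^N\le e^{-N}.$$
By Lemma 1(i), for large $\nu$,
$$\sigma_N(f)\le e^{-N/2}+4\varepsilon\sqrt J+o(1)\le6e^{-N/32}\|f\| .$$

For either algorithm the residual after $j$ steps is $f-h_j$. Here $h_j$ lies in the span of the chosen tensors $\theta_1^{\otimes\nu},\dots,\theta_j^{\otimes\nu}$, and $\|h_j\|\le2\|f\|$. The next direction maximizes $|\langle f-h_j,\theta^{\otimes\nu}\rangle|$. Fix $0<\tau\le\pi/(12J)$ so small that the lines of the $\varphi_l$ are more than $2\tau$ apart in angle.

Let $j<J$. Some $\varphi_l$ makes an angle of at least $\tau$ with all the chosen lines. By (10), the maximum is therefore at least $3\varepsilon-o(1)$. A line making an angle of at least $\tau$ with all the chosen lines and with all the $\varphi_l$ gives at most $\varepsilon+o(1)$. Both estimates are uniform in the earlier choices. So for large $\nu$ the next line is within $\tau$ of an earlier line or of some $\varphi_l$.

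By induction, the first $J$ chosen lines make angles of at least $\pi/4$ with the $x_1$-axis. Thus $|u\cdot\theta_i|^2\le1/2$ for $i\le J$. Using (10) once more, we get for $j\le J$
$$\|f-h_j\|\ge|\langle f-h_j,u^{\otimes\nu}\rangle|\ge1-o(1).$$
This exceeds $\|f\|/2$ for large $\nu$. ∎

## Appendix

**Proof of Lemma 1.** Write $z_0=\zeta\cdot\theta$ and $z_i=\zeta\cdot e_i$.

(i) We must show that the distance from $g$ to the sum of the indicated ridge spaces tends to zero. This distance is a seminorm bounded by $\|g\|$, so it suffices to treat one product (1). Its transform is a multiple of $z_0^a\prod z_i^{k_i}$ with $k_i<m_i$.

Let $\nu=a+\sum k_i$. For real $t_i$, the polynomial $(z_0+\sum t_iz_i)^\nu$ is the transform of a ridge function with direction parallel to $\theta+\sum t_ie_i$. Its derivative of order $(k_1,\dots,k_{d-1})$ in $t$ at $t=0$ is a nonzero multiple of our monomial. This derivative is the limit of forward difference quotients which use only the points $t_i=hl_i$, $0\le l_i\le k_i$.

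(ii) Let $g\perp D_b$. Every monomial (2) occurring in $Bg$ has $k_i\ge m_i$ for some $i$. These monomials remain orthogonal on $T_b$, because $T_b$ is invariant under rotation of each variable separately. The squared norm of such a monomial on $T_b$ is at most
$$\int_0^{m_i/8}\frac{t^{k_i}}{k_i!}\,dt=\frac{(m_i/8)^{k_i+1}}{(k_i+1)!}\le\frac{(m_i/8)^{m_i}}{m_i!}\le(e/8)^{m_i}\le e^{-K}.$$
Hence $|\langle B^*F,g\rangle|\le\|F\|\,\|Bg\|_{T_b}\le e^{-K/2}\|F\|\,\|g\|$, which proves (ii).

(iii) Let $g$ be the orthogonal projection of $f$ onto the polynomials of degree at most $M$. By (2), $\|\,|\zeta|\,Bg\|^2\le(M+d)\|f\|^2$. The first estimate follows from Chebyshev's inequality and $\|B(f-g)\|=E_M(f)$.

For the second, write $\zeta=\xi+i\eta$ with $\xi,\eta$ real. Completing the square gives
$$|Bf(\zeta)|e^{-|\zeta|^2/2}=\Big|\int f(x)e^{-\pi|x|^2/2}\,e^{-|\sqrt{\pi/2}\,x-\xi|^2}e^{i\sqrt{2\pi}\,x\cdot\eta}dx\Big| .$$
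By Plancherel's theorem in $\eta$,
$$\|Bf\|^2_{\{|\xi|>\sqrt K\}}=\int|f(x)|^2e^{-\pi|x|^2}\Big(\frac2\pi\Big)^{d/2}\int_{|\xi|>\sqrt K}e^{-2|\sqrt{\pi/2}\,x-\xi|^2}d\xi\,dx .$$
For $\sqrt{\pi/2}\,|x|\le\sqrt K/2$ the normalized inner integral is at most $Ce^{-cK}$. For the remaining $x$ it is at most one, and these $x$ form a set of Gaussian measure at most $Ce^{-cK}$. Hölder's inequality on this set completes the proof. ∎
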